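# A short convergence proof for the Zhang–Chen algorithms under corrected step-size conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen proposed two algorithms for finding a solution of an inverse strongly monotone variational inequality that is also a fixed point of a pseudo-contraction satisfying a cutter condition. Assuming that such a point exists, we give short, self-contained proofs of their weak and strong convergence theorems, with no continuity assumption on the pseudo-contraction. The strong convergence proof uses no case distinction, no preliminary bound on the iterates and no maximal monotone operator theory. Both theorems are false as printed for step sizes that approach the boundary of the permitted interval too quickly. We give counterexamples and prove the theorems under step-size conditions no stronger than those used tacitly in the original proofs.

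**Keywords.** Cutter; Extra-gradient method; Minimum-norm solution; Pseudo-contractive mapping; Variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The variational inequality of Stampacchia [12] asks for $z\in C$ with
$$\langle Az,x-z\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$
We write $VIP(C,A)$ for its solution set. Korpelevich [6] solved (1.1) in $\mathbb R^n$, for monotone Lipschitz $A$, by making two projections per step. Nadezhkina and Takahashi [9] added a Mann step and obtained weak convergence to a solution that is also fixed by a given nonexpansive mapping. For inverse strongly monotone $A$, Yao, Liou, and Yang [14] obtained strong convergence by inserting a shrinking factor.

Zhang and Chen [15] replaced the nonexpansive mapping by a pseudo-contraction $T:C\to C$ subject to the standing assumption
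$$\langle Tx-x,Tx-q\rangle\le 0,\quad \forall x\in C,\ q\in Fix(T). \tag{1.2}$$
Such a mapping is called a cutter [4]. For $\mu$-inverse strongly monotone $A$, they studied the iterations
$$\begin{cases} v_k=P_C(u_k-\alpha_kAu_k),\\ u_{k+1}=(1-\beta_k)v_k+\beta_kTv_k,\end{cases} \tag{1.3}$$
and
$$\begin{cases} v_k=P_C(u_k-\gamma_kAu_k),\\ w_k=P_C\big((1-\delta_k)(v_k-\gamma_kAv_k)\big),\\ u_{k+1}=(1-\eta_k)w_k+\eta_kTw_k.\end{cases} \tag{1.4}$$
Suppose that $S=Fix(T)\cap VIP(C,A)$ is nonempty. Their Theorem 3.1 asserts that (1.3) converges weakly to a point of $S$. Their main result, Theorem 4.1, asserts that (1.4) converges strongly to $P_S(0)$.

Both statements need a correction. They allow $\alpha_k$ and $\gamma_k$ to approach $2\mu$, and $\alpha_k$ to approach $0$, at any speed, and Section 5 shows that convergence can then fail. The derivations of (3.4) and (4.5) in [15] tacitly use $\inf_k\alpha_k(2\mu-\alpha_k)>0$ and $\inf_k(2\mu-\gamma_k)>0$, respectively. We assume the first condition for (1.3). For (1.4) we need only $\delta_k/(2\mu-\gamma_k)\to0$, which is weaker than the second. Nothing else is added to the hypotheses of [15].

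The strong convergence proof in [15] first bounds the iterates and then splits into two cases by Maingé's lemma [7]. It identifies weak limits through the maximal monotonicity of $A+N_C$ and Zhou's demiclosedness theorem [16], and it concludes with Xu's lemma [13]. Shorter proofs for related methods move the case analysis into a lemma on real sequences, as in Saejung and Yotkaew [11], He and Yang [5], and Barros et al. [3, Lemma 3.1]. Others move it into a general theorem on strongly quasi-nonexpansive sequences, as in [1, 2], where a demiclosedness property remains to be checked.

Our proof needs none of these results. The projection inequality, with its term $\|w_k\|^2$ retained, gives for $p=P_S(0)$
$$\|u_{k+1}-p\|^2\le(1-\delta_k)\|u_k-p\|^2+\delta_k\big(\|p\|^2-b_k\big),$$
where $b_k$ is $\|w_k\|^2$ plus squared residuals with weights tending to infinity. If $b_k$ stayed below a level less than $\|p\|^2$ along a subsequence, a weak limit would be a point of $S$ shorter than $p$. This observation finishes the proof.

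Several ingredients are borrowed. Lemma 2.1 adapts Minty's argument [8], and (2.5) is a standard estimate for inverse strongly monotone mappings (cf. [17]). The proof of Theorem 3.1 ends with Opial's argument [10], and that of Theorem 4.1 ends with the computation behind Xu's lemma. Comparing a weak limit with the minimum-norm solution is classical in penalty and Tikhonov methods. Moving residuals divided by $\delta_k$ into the perturbation term is a known device for Halpern-type methods, although we do not know its first occurrence. Our contribution is to combine these so that one inequality, (2.4), yields the descent estimates, the bounded subsequence and the variational inequality for the limit. We also observe that (1.2) can replace continuity in Minty's argument.

## 2. Preliminaries

We use three textbook facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed. The metric projection $w=P_Cy$ satisfies $\langle w-y,w-x\rangle\le0$ for all $x\in C$.

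Put $B=I-T$. The following standing assumptions are those of [15].

**(H1)** $A:C\to H$ is $\mu$-inverse strongly monotone for some $\mu>0$:
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
In particular, $A$ is monotone and $1/\mu$-Lipschitz.

**(H2)** $T:C\to C$ is pseudo-contractive, which means that $B$ is monotone, and $T$ satisfies (1.2), which is equivalent to
$$\|Bx\|^2\le\langle Bx,x-q\rangle,\quad\forall x\in C,\ q\in Fix(T). \tag{2.1}$$

**(H3)** $S=Fix(T)\cap VIP(C,A)\neq\emptyset$.

For $x\in C$, $q\in Fix(T)$ and $\eta\in(0,1)$, expanding the square and using (2.1) and $2\eta-\eta^2\ge\eta$ gives
$$\|(1-\eta)x+\eta Tx-q\|^2=\|x-q-\eta Bx\|^2\le\|x-q\|^2-\eta\|Bx\|^2. \tag{2.2}$$

**Lemma 2.1.** *A point $z\in C$ belongs to $S$ if and only if*
$$\langle Ax,z-x\rangle\le0\quad\text{and}\quad\langle Bx,z-x\rangle\le0,\quad\forall x\in C. \tag{2.3}$$
*In particular, $S$ is closed and convex.*

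*Proof.* Points of $S$ satisfy (2.3) because $A$ and $B$ are monotone. Conversely, assume (2.3). For $y\in C$ and $0<t<1$, taking $x=x_t=z+t(y-z)$ gives
$$\langle Ax_t,z-y\rangle\le0,\qquad\langle Bx_t,z-y\rangle\le0.$$
Letting $t\to0$ in the first inequality shows that $z\in VIP(C,A)$. Now choose $y\in Fix(T)$. By (2.1),
$$\|Bx_t\|^2\le\langle Bx_t,x_t-y\rangle=(1-t)\langle Bx_t,z-y\rangle\le0.$$
So $x_t\in Fix(T)$, and (2.1) gives $\|Bz\|^2\le\langle Bz,z-x_t\rangle\to0$ as $t\to0$. Hence $Tz=z$. □

**Lemma 2.2.** *Let $v\in C$, $0<\gamma<2\mu$, $0\le\delta<1$, and $w=P_C((1-\delta)(v-\gamma Av))$. Put $\theta=1-\gamma/(2\mu)>0$. Then, for every $x\in C$,*
$$\|w-x\|^2\le(1-\delta)\Big(\|v-x\|^2-\theta\|v-w\|^2-2\gamma\langle Ax,w-x\rangle\Big)+\delta\big(\|x\|^2-\|w\|^2\big). \tag{2.4}$$

*Proof.* By (H1) and the Cauchy–Schwarz inequality,
$$\langle Av-Ax,w-x\rangle\ge\mu\|Av-Ax\|^2-\|Av-Ax\|\,\|v-w\|\ge-\frac{\|v-w\|^2}{4\mu}. \tag{2.5}$$
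The projection inequality for $w$ reads
$$(1-\delta)\langle w-v+\gamma Av,w-x\rangle+\delta\langle w,w-x\rangle\le0.$$
Double it, and insert (2.5) and the identities
$$\begin{aligned}2\langle w-v,w-x\rangle&=\|w-x\|^2+\|v-w\|^2-\|v-x\|^2,\\ 2\langle w,w-x\rangle&=\|w-x\|^2+\|w\|^2-\|x\|^2.\end{aligned}$$
The result is (2.4). □

When $x\in S$, we have $\langle Ax,w-x\rangle\ge0$, so this term may be dropped from (2.4).

**Lemma 2.3.** *Let $v_k\in C$ and $w_k=P_C((1-\delta_k)(v_k-\gamma_kAv_k))$, where $\gamma_k\in(0,2\mu)$, $\inf_k\gamma_k>0$, $\delta_k\in[0,1)$, and $\delta_k\to0$. If $w_k\rightharpoonup z$, $v_k-w_k\to0$, and $Bw_k\to0$, then $z\in S$.*

*Proof.* We have $z\in C$, and $\{w_k\}$ is bounded. For $x\in C$, (2.4) and the monotonicity of $B$ give
$$\begin{aligned}2(1-\delta_k)\gamma_k\langle Ax,w_k-x\rangle&\le\|v_k-x\|^2-\|w_k-x\|^2+\delta_k\|x\|^2\to0,\\ \langle Bx,w_k-x\rangle&\le\langle Bw_k,w_k-x\rangle\to0.\end{aligned}$$
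Since $\liminf_k(1-\delta_k)\gamma_k>0$, the point $z$ satisfies (2.3). □

## 3. Weak Convergence Analysis

We begin with (1.3), for which the lemmas are used with $\delta=0$.

**Theorem 3.1.** *Assume (H1)–(H3). Let $0<\inf_k\alpha_k\le\sup_k\alpha_k<2\mu$, and let $\beta_k\in(0,1)$ with $\inf_k\beta_k>0$. For every $u_1\in C$, the sequence $\{u_k\}$ defined by (1.3) converges weakly to a point of $S$.*

*Proof.* For $p\in S$, (2.2) and (2.4) give
$$\|u_{k+1}-p\|^2\le\|u_k-p\|^2-\Big(1-\frac{\alpha_k}{2\mu}\Big)\|u_k-v_k\|^2-\beta_k\|Bv_k\|^2.$$
Hence $\|u_k-p\|$ converges, $u_k-v_k\to0$, and $Bv_k\to0$. By Lemma 2.3, applied to the pairs $(u_k,v_k)$, every weak cluster point of the bounded sequence $\{u_k\}$ lies in $S$. If $z$ and $z'$ are two such points, then
$$2\langle u_k,z-z'\rangle=\|u_k-z'\|^2-\|u_k-z\|^2+\|z\|^2-\|z'\|^2$$
converges. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, and $z=z'$. □

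## 4. Strong Convergence Analysis

We turn to the main theorem.

**Theorem 4.1.** *Assume (H1)–(H3). Let $\gamma_k\in(0,2\mu)$ and $\delta_k,\eta_k\in(0,1)$ satisfy*
$$\inf_k\gamma_k>0,\qquad\sum_k\delta_k=\infty,\qquad\frac{\delta_k}{\eta_k}\to0, \tag{4.1}$$
*and*
$$\frac{\delta_k}{2\mu-\gamma_k}\to0. \tag{4.2}$$
*For every $u_1\in C$, the sequence $\{u_k\}$ defined by (1.4) converges strongly to $P_S(0)$.*

*Proof.* By Lemma 2.1, $S$ has a unique point $p=P_S(0)$ of least norm. Put $a_k=\|u_k-p\|^2$ and $\theta_k=1-\gamma_k/(2\mu)$. Inequality (2.4) with $\delta=0$ gives $\|v_k-p\|^2\le a_k$. Therefore (2.2) and a second use of (2.4) give
$$a_{k+1}\le\|w_k-p\|^2-\eta_k\|Bw_k\|^2\le(1-\delta_k)a_k+\delta_k\big(\|p\|^2-b_k\big), \tag{4.3}$$
where
$$b_k=\|w_k\|^2+\frac{(1-\delta_k)\theta_k}{\delta_k}\|v_k-w_k\|^2+\frac{\eta_k}{\delta_k}\|Bw_k\|^2.$$
By (4.1) and (4.2), $\delta_k\to0$ and both fractions tend to infinity.

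Fix $\varepsilon>0$, and suppose that $b_k<\|p\|^2-\varepsilon$ along a subsequence. Along it, $v_k-w_k\to0$, $Bw_k\to0$, and $\|w_k\|^2<\|p\|^2-\varepsilon$. A weak cluster point $z$ of these $w_k$ satisfies $\|z\|^2\le\|p\|^2-\varepsilon$ and lies in $S$ by Lemma 2.3. This contradicts the choice of $p$.

So there is $N$ with $\|p\|^2-b_k\le\varepsilon$ for all $k\ge N$. For these $k$, (4.3) gives
$$a_{k+1}-\varepsilon\le(1-\delta_k)(a_k-\varepsilon)\le\dots\le(a_N-\varepsilon)\prod_{j=N}^k(1-\delta_j).$$
The product tends to $0$ because $\sum_k\delta_k=\infty$. Hence $\limsup_k a_k\le\varepsilon$ for every $\varepsilon>0$, that is, $u_k\to p$. □

**Remark 4.2.** In [15, Theorem 4.1], the parameters lie in $(0,1)$ and satisfy
$$\gamma_k<2\mu,\quad\inf_k\eta_k(1-\eta_k)>0,\quad\inf_k\gamma_k(1-\delta_k)>0,\quad\sum_k\delta_k=\infty,\quad\delta_k\to0. \tag{4.4}$$
These conditions imply (4.1). They also imply (4.2) whenever $\sup_k\gamma_k<2\mu$, as the proof in [15] requires. For $\mu>1/2$ this is automatic, so in that case we recover the printed statement with no addition.

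**Remark 4.3.** Theorem 4.1 of [15] does not assume that $T$ is continuous, but its proof invokes a demiclosedness theorem for continuous mappings. Lemma 2.1 closes this gap.

## 5. Numerical Examples

The first two examples show that the printed statements need a correction. In both, $H=C=\mathbb R$, $T=I$, $Ax=2(x-1)$, $u_1=0$, and $\beta_k=\eta_k=1/2$. Then (H1)–(H3) hold with $\mu=1/2$ and $S=\{1\}$.

**Example 5.1.** Take either $\alpha_k=4^{-k}$ or $\alpha_k=1-4^{-k}$. Both choices are allowed in [15, Theorem 3.1]. Iteration (1.3) becomes $u_{k+1}-1=(1-2\alpha_k)(u_k-1)$, so
$$|u_{k+1}-1|=\prod_{j=1}^k(1-2\cdot4^{-j})\ge1-2\sum_{j\ge1}4^{-j}=\frac13.$$
Thus neither bound on $\alpha_k$ in Theorem 3.1 can simply be omitted.

**Example 5.2.** Fix $c>0$, and take $\delta_k=1/(k+2c)$ and $\gamma_k=1-c\delta_k\in(1/2,1)$. All the conditions (4.4) hold. With $e_k=1-u_k$, iteration (1.4) becomes
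$$e_{k+1}=\delta_k+(1-\delta_k)(1-2c\delta_k)^2e_k,\qquad e_1=1.$$
Since
$$(1-\delta_k)(1-2c\delta_k)^2\ge(1-\delta_k)(1-4c\delta_k)\ge1-(1+4c)\delta_k,$$
induction gives $e_k\ge1/(1+4c)$ for all $k$. So $u_k$ does not converge to $P_S(0)=1$. Here $\delta_k/(2\mu-\gamma_k)=1/c$. Hence (4.2) cannot be replaced by a positive upper bound on this ratio, however small.

The last example shows that (H2) admits discontinuous mappings.

**Example 5.3.** Let $H=\mathbb R$, $C=[0,\infty)$, and $Ax=x$, so that $\mu=1$. Let $Tx=x/2$ for $x<1$ and $Tx=0$ for $x\ge1$. Then $B$ is nondecreasing, $0\le Bx\le x$, and $Fix(T)=S=\{0\}$, so (H1)–(H3) hold. Take $\gamma_k=\eta_k=1/2$, $\delta_k=1/(k+1)$, and $u_1=16$. Iteration (1.4) gives $u_2=1$, $u_3=1/8$, and in general
$$u_k=\frac2k\Big(\frac3{16}\Big)^{k-2},\quad k\ge2,$$
which tends to $0$, in agreement with Theorem 4.1.
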